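\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\partitle}[1]{\medskip\noindent\textbf{#1.} }

\title{Sharp Convergence Time Bounds for Symmetric\\
Log-Concave Langevin Diffusions in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For symmetric log-concave target densities on $\R^n$ with Poincar\'e
constant at most one, we show that the worst-case convergence time of
the Langevin diffusion started at $y$ is of exact order $|y|+\log^2 n$.
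We also prove a dimension-free Talagrand inequality between any
log-concave measure with bounded covariance and any measure with the
same mean and bounded Poincar\'e constant.
\end{abstract}

\partitle{Keywords} Langevin diffusion; mixing time; cold start;
log-concavity; transport inequality.

\section{Introduction}

How long must a Langevin diffusion be run, from a given point, before its
law is close to the target? Roberts and Rosenthal (2016), prompted by a
question of Lafferty about the densities $e^{-|x|^\beta}$, answered this
for a class of symmetric targets on the line. They bounded the total
variation distance by the tail of the hitting time of $0$, which gives a
convergence time of order $1+|y|$ from the point $y$. In higher
dimensions the diffusion does not hit $0$, and it is not even clear that
$0$ is a good place to start.

For log-concave targets the spectral gap is now understood. By the
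Kannan--Lov\'asz--Simonovits (KLS) theorem (see Bizeul et al., 2026;
Balasubramanian and Kasiviswanathan, 2026), the Poincar\'e constant is
comparable to the largest eigenvalue of the covariance matrix. Let us
normalise it to be at most one. The gap alone says little about a start
from a single point, and the best general bound that we know from the
centre is of order $\sqrt n$. (The relative entropy at time $t$ is at
most $n/t$, and a further time of order $1+n/t$ then suffices by Salez,
2025, Lemma~2.) The same $\sqrt n$ appears in the log-Sobolev inequality
of Lee and Vempala (2024), and the cold-start algorithms of Kook and
Vempala (2025, 2026) also lose a power of $n$. Salez (2025) bounded the
width of the window in which convergence occurs, but not its location.
On the other hand, time $O(\log n)$ suffices under a dimension-free
log-Sobolev inequality, which holds for all uniformly subgaussian
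log-concave targets (OpenAI, 2026).

We show that for symmetric log-concave targets the truth is neither
$\sqrt n$ nor $\log n$. Started at $y$, the diffusion is within
$\epsilon$ of stationarity by time $C(|y|+\log^2(2n/\epsilon))$
(Theorem~\ref{upper}). Conversely, for some nearly isotropic targets of
this kind it needs time $c\log^2n$ from the origin
(Theorem~\ref{lower}). Our constants are universal, but unlike those of
Roberts and Rosenthal they are not meant for numerical use.

The upper bound comes from a transport inequality, which needs no
symmetry (Theorem~\ref{transport}). The inequality of Talagrand (1996)
bounds squared Wasserstein distance by relative entropy. It fails for
targets with exponential tails. Cordero-Erausquin (2017) proved a
substitute for measures with the same mean as the target, but with cost
$\min(|x-y|,|x-y|^2)$. We recover the quadratic cost, in every dimension,
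when the second measure satisfies a Poincar\'e inequality.

Our proof follows curves of measures as the diffusion shortens them, and
it borrows several ideas. Gaussian smoothing and its posterior
distributions are used as in Eldan (2013) and Chen et al.\ (2022).
Applying a Poincar\'e inequality to a centred vector field goes back at
least to Cordero-Erausquin et al.\ (2004). Improving a Poincar\'e
constant by means of the covariance is an idea of Klartag (2023).

\section{Assumptions and Transport Inequalities}

Let $\pi=e^{-V}$ be a probability density on $\R^n$. For the convergence
bounds we assume:

\medskip\noindent\textbf{(A1)} $V:\R^n\to\R$ is convex.

\noindent\textbf{(A2)} $V(-x)=V(x)$ for all $x$.

\medskip\noindent
The Langevin diffusion for $\pi$ is $dX_t=-\frac12\nabla V(X_t)\,dt+dB_t$,
where $\nabla V$ exists almost everywhere. Write $P_t$ for its semigroup,
$\Law_y(X_t)=\delta_yP_t$, and $\|\cdot\|$ for total variation distance.

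The letters $C,c$ denote positive universal constants. We use $|\cdot|$
for Euclidean and Hilbert--Schmidt norms. For a random vector or matrix
$Z$, put $\|Z\|_2^2=\E|Z|^2$ and $\Var Z=(\sd Z)^2=\E|Z-\E Z|^2$. A
probability measure $\eta$ has mean $m(\eta)$, relative entropy
$K(\eta|\pi)$, and Poincar\'e constant $C_P(\eta)$. The last is the least
$r$ such that $\Var_\eta f\le r\int|\nabla f|^2d\eta$ for all $C^1$
functions $f$ with bounded gradient; thus
$\Cov(\eta)\preceq C_P(\eta)I$. Let $W$ be the quadratic Wasserstein
distance, and let $\Wb$ be the same distance after both measures are
centred, so that
\begin{equation}\label{pyth}
W(\eta,\eta')^2=\Wb(\eta,\eta')^2+|m(\eta)-m(\eta')|^2 .
\end{equation}

We use four standard consequences of (A1). See Bakry et al.\ (2014) for
(F2), Ambrosio et al.\ (2008) for (F1) and (F3), and Wang (1997) for
(F4). They extend to non-smooth $V$ by approximation (Ambrosio et al.,
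2009).

\medskip\noindent\textbf{(F1)} The distance between two copies driven by
the same Brownian motion is non-increasing. Hence
$W(\eta P_t,\eta'P_t)\le W(\eta,\eta')$.

\noindent\textbf{(F2)}
$t|\nabla P_tf|^2\le P_t(f^2)-(P_tf)^2\le tP_t|\nabla f|^2$. Hence
$C_P(\eta P_t)\le C_P(\eta)+t$.

\noindent\textbf{(F3)}
$W(\eta P_t,\sigma)^2+tK(\eta P_t|\pi)\le W(\eta,\sigma)^2+tK(\sigma|\pi)$
for all $\eta,\sigma$ with finite second moments.

\noindent\textbf{(F4)} $(P_tf(x))^2\le e^{|x-x'|^2/t}\,P_t(f^2)(x')$ for
bounded $f$.

\medskip
Our main tool is the following.

\begin{theorem}\label{transport}
Let $\pi$ be any log-concave probability density on $\R^n$, let $\mu$ be a
probability measure on $\R^n$, and put $m=m(\mu)-m(\pi)$.

\noindent{\rm(a)} If $\Cov(\pi)\preceq qI$ and $C_P(\mu)\le q$, then
\[ W(\mu,\pi)^2\le C\big(q\,K(\mu|\pi)+|m|^2\big). \]
{\rm(b)} If $C_P(\pi)\le1$ and $C_P(\mu)\le T^2$, where $T\ge1$, then
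\[ W(\mu,\pi)^2\le C\big(T\,K(\mu|\pi)+|m|^2+ne^{-T/20}\big). \]
\end{theorem}

The proof is deferred to Section~\ref{sec-proof}. Part (a) is free of the
dimension. Part (b) gains a square root when $\mu$ is much more spread out
than $\pi$, and this gain is what the convergence bound needs.

\partitle{Example} Let $\pi(x)=\frac12e^{-|x|}$ on $\R$. For
$\mu=N(0,T^2)$ with $T$ large, $W^2$ is of order $T^2$ and $K$ is of order
$T$. So the factor $T$ in (b) cannot be reduced, and the condition on
$\mu$ in (a) cannot be dropped.

\partitle{Remark} The HWI inequality of Otto and Villani (2000) says that
$K\le W\sqrt{\mathcal I}$ for log-concave $\pi$, where
$\mathcal I=\int|\nabla\log(d\mu/d\pi)|^2d\mu$. So when $m=0$, part (a)
also gives the log-Sobolev inequality $K(\mu|\pi)\le Cq\,\mathcal I$. We
do not know whether the last term in (b) can be removed.

\section{Convergence Bounds: Upper Bound}

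\begin{theorem}\label{upper}
If $\pi$ satisfies (A1) and (A2), and $C_P(\pi)\le p$, then for all
$y\in\R^n$ and $t\ge12\sqrt p\,|y|$,
\[ \|\Law_y(X_t)-\pi\|\ \le\ Cn\exp\big(-c\sqrt{t/p}\big). \]
\end{theorem}

\begin{proof}
By scaling, take $p=1$. We first start at the origin. Put
$\mu_s=\delta_0P_s$ and $w(s)=W(\mu_s,\pi)^2$. Then $w$ is non-increasing
and $w(0)\le n$. By (A2), both $\mu_s$ and $\pi$ have mean zero.

Fix $T\ge1$. For $s\le T^2$ we have $C_P(\mu_s)\le T^2$ by (F2). So
Theorem~\ref{transport}(b), whose constant we call $A$, gives
\[ w(s)\le AT\,K(\mu_s|\pi)+Ane^{-T/20}. \]
Combine this with (F3), taken with $\sigma=\pi$ over a time $AT$. We get
\[ 2w(s+AT)\le w(s)+Ane^{-T/20}\qquad\text{whenever } s+AT\le T^2 . \]
Iterating, $w(T^2)\le n2^{-\lfloor T/A\rfloor}+Ane^{-T/20}$. Hence
$w(s)\le Cne^{-c\sqrt s}$ for all $s\ge0$.

Now start at $y$. We may assume $t\ge12$, so that $s:=t/3\ge2(|y|+1)$. By
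(F1) and Markov's inequality, we can couple $X_s$ with $X^*\sim\pi$ so that
$|X_s-X^*|\le|y|+1$ outside an event of probability at most $w(s)$. For a
Borel set $S$, let $f=|P_s\mathbf 1_S-\pi(S)|$. Then $f\le1$, and
$\int f^2d\pi\le e^{-s}$ by the Poincar\'e inequality. By (F4),
\[
|P_t\mathbf 1_S(y)-\pi(S)|\le\E P_sf(X_s)
\le w(s)+e^{(|y|+1)^2/(2s)}\Big(\int f^2d\pi\Big)^{1/2}
\le w(s)+e^{-3s/8}. \qedhere
\]
\end{proof}

\partitle{Example} Let $\pi(x)\propto\exp(-\|x\|_*^\beta)$, where
$\beta\ge1$ and $\|\cdot\|_*$ is any norm on $\R^n$, scaled so that
$\Cov(\pi)\preceq I$. The KLS theorem gives $C_P(\pi)\le C$. So the
diffusion is within $0.01$ of stationarity by time $C(|y|+\log^2(2n))$,
uniformly in $\beta$ and in the norm. (Our proofs do not themselves use
the KLS theorem.)

\partitle{Remark} Condition (A2) was used only to give $\mu_s$ and $\pi$
mean zero. It can be replaced by invariance of $V$ under any group of
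orthogonal maps with no common non-zero fixed vector.

\section{Convergence Bounds: Lower Bound}

\begin{theorem}\label{lower}
For all large $n$ there is a density $\pi_n$ on $\R^n$ satisfying (A1) and
(A2), with $C_P(\pi_n)\le1$ and $\Cov(\pi_n)\succeq cI$, such that
$\|\Law_0(X_t)-\pi_n\|\to1$ as $n\to\infty$ for $t=c\log^2n$.
\end{theorem}

The target consists of about $\log n$ blocks of coordinates which queue to
be pulled in. A block feels no force while an earlier block is still far
out, so by time $t$ it has spread to scale $\sqrt t$. When its turn comes
it returns at bounded speed, and so delays the later blocks by a further
time of order $\sqrt t$.

\begin{proof}
Let $N$ be a large integer, $d_0=4^{3N}$, and $d_j=4^{2N-j}$ for
$1\le j\le N$. For $z=(z_0,\dots,z_N)$ with $z_j\in\R^{d_j}$, put
$u_j=|z_j|/\sqrt{d_j}$. For $j\ge1$ put $x_j=u_j-1+N(u_0-9)$. Define
$\pi\propto e^{-V}$ by
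\[
V=d_0(u_0-9)_+ +2\sum_{j=1}^N d_j
\max\{0,\ x_j,\ 2x_{j-1},\ \dots,\ 2^{j-1}x_1\}.
\]
This is convex and non-decreasing in $u$, so it is convex and even in $z$.

\medskip\noindent\textbf{1. The stationary distribution.}
Let $u^*=(9,1,\dots,1)$. Under $\pi$, the vector $u$ has density
proportional to $\psi(u)=e^{-V}\prod_j(u_j/u_j^*)^{d_j-1}$. Since $V=0$
when $u\le u^*$ coordinatewise, $\int\psi\ge\prod_jd_j^{-1}$. Also,
\[
V\ge d_0(u_0-9)_+ +2\sum_{j\ge1}d_j\big[(u_j-1)_+-N(9-u_0)_+\big].
\]
Using $\log a\le a-1$ and $N\sum_{j\ge1}d_j=o(d_0)$, we obtain
$\psi\le e^{-M}$, where $M=\frac1{20}\sum_{j\ge0}d_j|u_j-u_j^*|$. Therefore
$\E_\pi e^{M/2}\le80^{N+1}$, so $\E_\pi M^2\le CN^2$, and
\begin{equation}\label{conc}
\E_\pi\sum_j d_j(u_j-u_j^*)^2\le CN^24^{-N}\to0 .
\end{equation}

The vector of radii $r=(|z_j|)_j$ is log-concave. So its Poincar\'e
constant $C_P(r)$ is at most $C\Var r$ (Bobkov, 1999), which tends to $0$
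by \eqref{conc}. The directions $\omega_j=z_j/|z_j|$ are independent,
uniform, and independent of $r$, and the unit sphere of $\R^d$ has
Poincar\'e constant $1/(d-1)$. As in Bobkov (2003), Cauchy--Schwarz gives
\[
\Var_\pi f=\E\Var(f|\omega)+\Var\E(f|\omega)
\le\Big(C_P(r)+\max_j\frac{\E r_j^2}{d_j-1}\Big)\E|\nabla f|^2 .
\]
Thus $C_P(\pi)\le82$ for large $N$. The covariance is block diagonal, with
blocks $\E(u_j^2)I\succeq I/2$.

\medskip\noindent\textbf{2. The forces.}
Put $F_j=d_j^{-1}\partial V/\partial u_j$. Almost everywhere,
\[
0\le F_0-\mathbf 1_{u_0>9}\le N4^{-N},\qquad
0\le F_i\le2\sum_{j\ge i}2^{j-i}d_j/d_i\le4\quad(i\ge1).
\]
Moreover, for $i\ge1$,
\begin{equation}\label{free}
F_i=0\quad\text{if } x_i<0,\text{ or if } x_i<2x_j\text{ for some }1\le j<i,
\end{equation}
because the entry containing $x_i$ then attains none of the maxima.

Start the diffusion at $0$. By It\^o's formula, for some Brownian motions
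$\beta_j$,
\[
du_j=\Big(\frac{1-1/d_j}{2u_j}-\frac{F_j}2\Big)dt
+\frac{d\beta_j}{\sqrt{d_j}} .
\]
Let $\bar u_j$ be the scaled Bessel process solving the same equation with
$F_j$ replaced by $0$. Since $1/u$ is decreasing,
\begin{equation}\label{compare}
0\le\bar u_j(t)-u_j(t)\le\frac12\int_0^tF_j\,ds .
\end{equation}
The martingale $\bar u_j(t)^2-t$ has variance $2t^2/d_j$, and $d_j\ge4^N$.
Put $\varepsilon=N^{-2}$. By Doob's inequality, with probability tending
to one,
\[
|\bar u_j(t)-\sqrt t|\le\varepsilon\quad\text{and}\quad
|\beta_j(t)|\le\varepsilon\sqrt{d_j}
\qquad\text{for all $j$ and all } t\le N^2 .
\]
We work on this event, with $t\le N^2$.

\medskip\noindent\textbf{3. The start.}
For $t\le81-\frac14$ we have $u_0\le9-c$ and $u_j\le10$. So every $x_j$ is
negative, and $F_j=0$ for $j\ge1$. Hence $\int_0^{81}F_j\,ds\le1$ for
$j\ge1$.

Until $u_0$ first reaches $9$, \eqref{compare} gives
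$u_0\ge\sqrt t-2\varepsilon$. Afterwards $|u_0-9|\le2\varepsilon$, since
the drift of $u_0$ is positive below $9$ and negative above $9$. So
$|N(u_0-9)|\le2/N$ for all $t\ge81$. By \eqref{compare},
\begin{equation}\label{xbounds}
\sqrt t-2-\frac12\int_{81}^tF_j\,ds\ \le\ x_j(t)\ \le\ \sqrt t
\qquad(t\ge81,\ j\ge1).
\end{equation}

\medskip\noindent\textbf{4. The queue.}
Let $t_j=(9+(j-1)/16)^2$, so $t_N\le N^2$. We claim that $F_i=0$ at almost
all times in $[81,t_j]$, for every $i\ge j$. This is trivial for $j=1$.
Suppose it holds for some $j<N$, and let $t\in[t_j,t_{j+1}]$. Then
$t-t_j\le\sqrt t/8$, so by \eqref{xbounds},
\[
x_j(t)\ge\sqrt t-2-2(t-t_j)\ge\tfrac34\sqrt t-2>\tfrac12\sqrt t
\ge\tfrac12x_i(t)\qquad(i>j).
\]
By \eqref{free}, the claim holds for $j+1$.

It follows that $x_N(t_N)\ge7$, and so $u_N(t_N)\ge7$. But
$\pi(u_N\ge7)\to0$ by \eqref{conc}. Hence the distance to stationarity
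tends to $1$ at time $t_N\ge(N/16)^2$, and therefore at all earlier times.

Given $n$, take $N=\lfloor\log_{64}(n/2)\rfloor$, make the remaining
coordinates independent standard Gaussians, and shrink space by the factor
$\sqrt{82}$.
\end{proof}

\begin{corollary}
Let $\tau(n,R)$ be the supremum of
$\inf\{t:\|\Law_y(X_t)-\pi\|\le1/4\}$ over all $|y|\le R$ and all $\pi$ on
$\R^n$ satisfying (A1), (A2) and $C_P(\pi)\le1$. Then for all large $n$
and all $R\ge0$,
\[ c\,(R+\log^2n)\ \le\ \tau(n,R)\ \le\ C\,(R+\log^2n). \]
\end{corollary}

\begin{proof}
It remains only to show that $\tau(n,R)\ge cR$ for large $R$. Take
$\pi(x)=\prod_ie^{-2|x_i|}$, which has $C_P(\pi)=1$, and
$y=(R,0,\dots,0)$. The first coordinate has drift at least $-1$. So at
time $R/2$ it exceeds $R/4$ with probability close to one, while this
event has small probability under $\pi$.
\end{proof}

\section{Proof of Theorem~\ref{transport}}\label{sec-proof}

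By translating and scaling, we assume that $m(\pi)=0$, and in part (a)
that $q=1$. Then $\Cov(\pi)\preceq I$ in both parts. Write $K=K(\mu|\pi)$,
which we may assume is finite.

\subsection{Smoothing}

Let $\gamma$ be the standard Gaussian measure, $\rho=\pi*\gamma=e^{-U}$ and
$\nu=\mu*\gamma$. Convolution with $\gamma$ preserves means and adds at
most $1$ to Poincar\'e constants. Put $H=\nabla^2U$ and
\[
g(x,z)=\ip{\nabla U(x+z)-\nabla U(x)}{z}=\int_0^1\ip{H(x+sz)z}{z}\,ds .
\]

\begin{lemma}\label{smooth}
{\rm(i)} $0\preceq H\preceq I$, and $\bar H:=\int H\,d\rho\succeq I/2$.

\noindent{\rm(ii)} $|\nabla U(x+z)-\nabla U(x)|^2\le g(x,z)\le|z|^2$, and
$|H(x+z)-H(x)|^2\le4g(x,z)$.

\noindent{\rm(iii)} $K(\nu|\rho)\le K$, and
$W(\mu,\pi)\le W(\nu,\rho)+\sqrt{2K}$.
\end{lemma}

\begin{proof}
Let $X\sim\pi$ and $G\sim\gamma$ be independent. The law of $X$ given
$X+G=z$ is $Q_z(dx)\propto e^{-|x-z|^2/2}\pi(dx)$, which is $1$-strongly
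log-concave. So $C_P(Q_z)\le1$, and $W^2\le2K\le\mathcal I$ for any measure
relative to $Q_z$ (Bakry et al., 2014).

(i) Differentiation gives $H(z)=I-\Cov(Q_z)$. Also, the conditional mean is
a better estimator of $X$ than $(X+G)/2$, so
$\int\Cov(Q_z)\rho(dz)\preceq\Cov((X-G)/2)\preceq I/2$.

(ii) The first bounds follow from $H^2\preceq H\preceq I$. For the last,
the form $\mathcal B(f,h)=\E\ip{\nabla f}{\nabla h}-\Cov(f,h)$, computed
under $Q_z$, is positive semidefinite. Write $\bar x=x-m(Q_z)$, and take
$f=\ip v{\bar x}$ and $h=\ip{M\bar x}{\bar x}$ with $M$ symmetric. Then
\[
\mathcal B(f,f)=\ip{Hv}v,\qquad \mathcal B(h,h)\le4|M|^2,\qquad
\mathcal B(f,h)=-\Cov(f,h)=\ip{\partial_vH}M .
\]
By Cauchy--Schwarz, $|\partial_vH|^2\le4\ip{Hv}v$. Now integrate along the
segment.

(iii) Let $Q^\mu_z$ be the corresponding conditional law when $X\sim\mu$.
The chain rule gives $K=K(\nu|\rho)+\int K(Q_z^\mu|Q_z)\,\nu(dz)$. So
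$K(\nu|\rho)\le K$ and $W(\mu,\nu Q)^2\le2K$. The Fisher information of
$Q_{z'}$ relative to $Q_z$ is $|z-z'|^2$, so $W(Q_z,Q_{z'})\le|z-z'|$. As
$\rho Q=\pi$, this gives $W(\nu Q,\pi)\le W(\nu,\rho)$.
\end{proof}

By (iii), it suffices to bound $W(\nu,\rho)$. \emph{From now on, $P_t$ is
the Langevin semigroup for $\rho$.} Let $\Phi_t(x)$ be the solution started
at $x$, with one Brownian motion for all $x$. Its Jacobian $J_t$ solves
$\dot J_t=-\frac12H(\Phi_t(x))J_t$ with $J_0=I$, and
$\nabla P_tf=\E[J_t^{\top}\nabla f(\Phi_t)]$.

\subsection{The diffusion shortens curves}

\begin{lemma}\label{step}
Let $X_0\sim\eta$ with $C_P(\eta)\le r$, and let $X_1=\Phi_1(X_0)$. Let
$v=v(X_0)$ be a square-integrable random vector, and put
$v'=\E[J_1v\,|\,X_1]$. Then
\[
\E|v'|^2\le\E|v|^2-\kappa_r\Var v,\qquad
\text{where }\ \kappa_r=\frac4{5(r+1)} .
\]
\end{lemma}

\begin{proof}
Put $v_t=J_tv$. Then $\frac d{dt}|v_t|^2=-\ip{Hv_t}{v_t}\le-4|\dot v_t|^2$,
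so $|v|^2-|v_1|^2\ge4|v-v_1|^2$. Hence
\[
\E|v|^2-\E|v'|^2\ge4\|v-v_1\|_2^2+\|v_1-v'\|_2^2
\ge\tfrac45\|v-v'\|_2^2\ge\tfrac45\E\Var(v|X_1).
\]
By the Poincar\'e inequality and (F2), for any test function $f$,
\[
\Var P_1f(X_0)\le r\,\E|\nabla P_1f(X_0)|^2
\le r\big(\Var f(X_1)-\Var P_1f(X_0)\big).
\]
So conditioning on $X_0$ has squared norm at most $r/(r+1)$ on centred
functions of $X_1$. Its adjoint has the same norm. Thus
$\E\Var(v|X_1)\ge\Var v/(r+1)$.
\end{proof}

We recall Theorem~8.3.1 of Ambrosio et al.\ (2008). A \emph{velocity} of a
$W$-absolutely continuous curve $(\eta_s)$ is a field $v_s$ such that
$\frac d{ds}\int f\,d\eta_s=\int\ip{\nabla f}{v_s}d\eta_s$ for test
functions $f$. Any velocity with integrable $L^2(\eta_s)$ norm bounds the
metric speed, $\operatorname{speed}(\eta_s)\le\|v_s\|_{L^2(\eta_s)}$ for
almost every $s$, and some velocity gives equality.

Take the latter velocity. By \eqref{pyth}, the centred curve $\bar\eta_s$
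has squared speed $\Var_{\eta_s}v_s$. Testing against $P_1f$ shows that
$v_s'$ is a velocity of the curve $(\eta_sP_1)$. So if $C_P(\eta_s)\le r$
for all $s$, then Lemma~\ref{step} gives
\begin{equation}\label{shorten}
\operatorname{speed}(\eta_sP_1)^2\le\operatorname{speed}(\eta_s)^2
-\kappa_r\operatorname{speed}(\bar\eta_s)^2
\qquad\text{for almost every } s.
\end{equation}

\subsection{Proof of part (a)}

We would like to iterate \eqref{shorten}. But (F2) allows $r$ to grow by
$1$ at each step, and then the resulting bounds on the lengths are not
summable. The next lemma slows this growth when the covariance is bounded.

\begin{lemma}\label{slow}
If $\Cov(\eta)\preceq3I$ and $C_P(\eta)\le r$, where $r\ge10^4$, then
$C_P(\eta P_1)\le r+\frac14$.
\end{lemma}

\begin{proof}
Let $X_0,X_1$ be as in Lemma~\ref{step}, and let $\E|\nabla f(X_1)|^2=1$.
Put $F=P_1f$, $\zeta=\nabla F(X_0)$, $a=|\E\zeta|$ and $b=\sd\zeta$. Apply
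Lemma~\ref{step} to $v=\E\zeta+(\zeta-\E\zeta)/(1-\kappa_r)$. With
$S=a^2+b^2/(1-\kappa_r)$, it gives $\E|v'|^2\le S$. Also,
\[ S=\E\ip v\zeta=\E\ip{v'}{\nabla f(X_1)}\le\|v'\|_2 . \]
So $S\le1$, and in particular $a^2+b^2\le1-\kappa_rb^2$.

If $b^2\ge0.95$, then
$\Var F(X_0)\le r(a^2+b^2)\le r-0.76\,r/(r+1)\le r-\frac34$. Otherwise,
split off the linear function $\ip{\E\zeta}x$ from $F$ to get
\[
\Var F(X_0)\le(\sqrt3\,a+\sqrt r\,b)^2\le(\sqrt3+\sqrt{0.95\,r})^2
\le r-\tfrac34 .
\]
In both cases (F2) gives $\Var f(X_1)\le\Var F(X_0)+1\le r+\frac14$.
\end{proof}

We keep the covariance bounded by force. For a random vector $Z$, define
$\Pi Z$ by centring $Z$ and then scaling down each principal component of
variance above $3$ to have variance $3$. Comparing principal components
one at a time shows that $\Pi Z$ is the nearest point to $Z$ in the closed
convex subset $\{Z':\E Z'=0,\ \Cov Z'\preceq3I\}$ of $L^2$. Hence $\Pi$,
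regarded as a map on laws, does not increase $W$. It does not increase
Poincar\'e constants either, since $\Pi Z$ is the image of $Z$ under an
affine contraction.

Put $\mathcal S\eta=\Pi(\eta P_1)$. Then $\mathcal S$ does not increase
$W$. Also $\mathcal S\rho=\rho$, because $\Cov(\rho)\preceq2I$.

Join $\nu$ to $\mathcal S\nu$ by a curve $\Gamma_0$ in two pieces. First
follow $\nu P_s$ for $0\le s\le1$. By (F3),
\[
W(\nu P_s,\nu P_{s+h})^2\le
h\,\big[K(\nu P_s|\rho)-K(\nu P_{s+h}|\rho)\big],
\]
so by Cauchy--Schwarz this piece is absolutely continuous, of length at
most $\sqrt K$. Along it $C_P\le3$. So $\mathcal S\nu$ is just the centred
version of $\nu P_1$, and we reach it by a translation of length at most
$|m|+\sqrt K$. Thus $\Gamma_0$ has length $\ell_0\le|m|+2\sqrt K$.

The curve $\Gamma_k=\mathcal S^k\Gamma_0$ joins $\nu_k:=\mathcal S^k\nu$ to
$\nu_{k+1}$. Call its length $\ell_k$, so $\ell_1\le\ell_0$. For $k\ge1$
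the measures on $\Gamma_k$ are centred, with covariance at most $3I$. By
Lemma~\ref{slow} and induction, their Poincar\'e constants are at most
$r_k=10^4+k/4$. So \eqref{shorten} gives
\[
\ell_{k+1}\le\ell_k\sqrt{1-\kappa_{r_k}}
\le\ell_k\exp\Big(-\frac{8/5}{k+40004}\Big),
\]
and hence $\ell_k\le Ck^{-8/5}\ell_0$. These lengths are summable.
Therefore $\nu_k$ converges in $W$ to a fixed point $\nu_\infty$ of
$\mathcal S$, with $W(\nu,\nu_\infty)\le C\ell_0$.

It remains to identify the limit. By (F3),
\[
W(\nu_{k+1},\rho)^2\le W(\nu_kP_1,\rho)^2
\le W(\nu_k,\rho)^2-K(\nu_kP_1|\rho).
\]
So $K(\nu_kP_1|\rho)\to0$, and $\nu_\infty P_1=\rho$ by Pinsker's
inequality. Then $\nu_\infty=\mathcal S\nu_\infty=\Pi\rho=\rho$, which
proves part (a). \qed

\subsection{Proof of part (b)}

Now $C_P(\rho)\le2$. We need two more lemmas. The first says that the
diffusion mixes quickly from a typical point. It uses a matrix version of
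the operator of Helffer and Sj\"ostrand (1994).

\begin{lemma}\label{typical}
If $X\sim\rho$, then $\E\,W(\delta_XP_t,\rho)^2\le4ne^{-t/20}$.
\end{lemma}

\begin{proof}
On matrix-valued functions in $L^2(\rho)$, define
$S_tF(x)=\E[J_t^\top F(\Phi_t(x))J_t]$. By the Feynman--Kac formula, this
semigroup has generator $\frac12(LF-HF-FH)$, where
$L=\Delta-\nabla U\cdot\nabla$. This generator is a bounded symmetric
perturbation of $\frac12L$, so it is self-adjoint. Its Dirichlet form is at
least $\frac12(\|\nabla F\|_2^2+\|H^{1/2}F\|_2^2)$.

Write $F=\bar F+\tilde F$ with $\bar F=\int F\,d\rho$. By
Lemma~\ref{smooth}(i),
\[
|\bar F|^2\le2\|H^{1/2}\bar F\|_2^2
\le4\|H^{1/2}F\|_2^2+4\|\tilde F\|_2^2 ,
\]
while $\|\tilde F\|_2^2\le2\|\nabla F\|_2^2$. So
$\|F\|_2^2\le4\|H^{1/2}F\|_2^2+10\|\nabla F\|_2^2$, and $S_t$ has norm at
most $e^{-t/20}$. Hence
$\E|J_t(X)|^2=\ip I{S_tI}_{L^2(\rho)}\le ne^{-t/20}$.

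Let $X'$ be an independent copy of $X$. Given $X$, the point $\Phi_t(X')$
has law $\rho$. Applying the Poincar\'e inequality to $\Phi_t$, with the
Brownian motion fixed, we obtain
\[
\E\,W(\delta_XP_t,\rho)^2\le\E|\Phi_t(X)-\Phi_t(X')|^2\le4\E|J_t(X)|^2 .
\qedhere
\]
\end{proof}

The second says that $U$ cannot be nearly linear along a displacement
which is close to an independent, well-concentrated random vector.

\begin{lemma}\label{shift}
Let $\xi\sim\rho$. Let $Z$ be independent of $\xi$, with Poincar\'e
constant at most $1$, and let $D$ be any square-integrable random vector.
Then $\sd Z\le6\big(\sqrt{\E g(\xi,D)}+\|D-Z\|_2\big)$.
\end{lemma}

\begin{proof}
Put $G(z)=\E[\nabla U(\xi+z)-\nabla U(\xi)]$ and $R(z)=G(z)-\bar Hz$. Then
$\nabla R(z)=\E[H(\xi+z)-H(\xi)]$. By Lemma~\ref{smooth}(i), the
Poincar\'e inequality for $Z$, and Jensen's inequality,
\begin{align*}
\tfrac12\sd Z\le\sd(\bar HZ)&\le\|G(Z)\|_2+\|\nabla R(Z)\|_2\\
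&\le\|\nabla U(\xi+Z)-\nabla U(\xi)\|_2+\|H(\xi+Z)-H(\xi)\|_2 .
\end{align*}
Now apply Lemma~\ref{smooth}(ii) between $\xi$ and $\xi+D$, and between
$\xi+D$ and $\xi+Z$.
\end{proof}

By rounding up, we may assume that $T$ is an integer. Put
\[
w=W(\nu,\rho),\quad \varepsilon^2=4ne^{-T/20},\quad h^2=3TK,\quad
\Lambda=(w+\varepsilon)^2-W(\nu P_{3T},\rho)^2 .
\]
By (F3) with $\sigma=\nu$, we have $W(\nu P_t,\nu)\le h$ for $t\le3T$.
Together with (F1), this gives
\begin{equation}\label{loss}
\varepsilon^2\le\Lambda\le2(w+\varepsilon)(h+\varepsilon).
\end{equation}
Let $(X,Y)$ be an optimal coupling of $\rho$ and $\nu$.

\medskip\noindent\textbf{1. Given $Y$, the law becomes nearly a translate
of $\rho$.}
For points $x,y$, consider the curves $s\mapsto\delta_{x+s(y-x)}P_k$,
$0\le s\le1$. Their Poincar\'e constants are at most $k$. Integrate
\eqref{shorten} over $s$ and sum over $k$. Since the integral of the
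squared speed is at least the squared distance between the endpoints,
\[
\sum_{k=0}^{3T-1}\kappa_k\,\Wb(\delta_xP_k,\delta_yP_k)^2
\le|x-y|^2-W(\delta_xP_{3T},\delta_yP_{3T})^2 .
\]
At $(x,y)=(X,Y)$, the right side has expectation at most
$w^2-W(\nu P_{3T},\rho)^2\le\Lambda$. So for some integer $k\in[2T,3T)$ we
have $\E\,\Wb(\delta_XP_k,\delta_YP_k)^2\le4\Lambda$. Fix this $k$. By
Lemma~\ref{typical} and \eqref{loss},
\begin{equation}\label{translate}
\E\,\Wb(\delta_YP_k,\rho)^2\le(2\sqrt\Lambda+\varepsilon)^2\le9\Lambda .
\end{equation}

\medskip\noindent\textbf{2. Its entropy is small.}
By (F1) and Lemma~\ref{typical},
$\E\,W(\delta_YP_T,\rho)^2\le(w+\varepsilon)^2$. Also
$\E\,W(\delta_YP_k,\rho)^2\ge W(\nu P_k,\rho)^2\ge W(\nu P_{3T},\rho)^2$.
So (F3) with $\sigma=\rho$, applied between times $T$ and $k$, gives
\begin{equation}\label{entropy}
\E\,K(\delta_YP_k|\rho)\le\Lambda/T .
\end{equation}

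\medskip\noindent\textbf{3. The translation hardly depends on $Y$.}
Given $Y$, let $(\xi,\xi+D)$ be an optimal coupling of $\rho$ and
$\delta_YP_k$. Then $\xi$ is independent of $Y$. Put
$Z=\E[D|Y]=m(\delta_YP_k)$. By \eqref{pyth} and \eqref{translate},
$\|D-Z\|_2\le3\sqrt\Lambda$. By (F1), $Z$ is a $1$-Lipschitz function of
$Y$, so its Poincar\'e constant is at most $T^2+1$.

Let $b(x,z)=U(x+z)-U(x)-\ip{\nabla U(x)}z$. For the optimal coupling
$(\xi,\xi+D)$ of $\rho$ with a measure $\eta$, one has
$\E\,b(\xi,D)\le K(\eta|\rho)$ (Cordero-Erausquin, 2017, proof of
Proposition~1). So \eqref{entropy} gives $\E\,b(\xi,D)\le\Lambda/T$.

Take $\theta=1/(2T)\le\frac12$. The function $s\mapsto b(x,sz)$ is convex
and non-negative, and its derivative at $\theta$ is $g(x,\theta z)/\theta$.
Hence $g(x,\theta z)\le2\theta\,b(x,z)$, and
$\E g(\xi,\theta D)\le4\theta^2\Lambda$. Now $\theta Z$ has Poincar\'e
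constant at most $1$. Lemma~\ref{shift}, applied to $\theta Z$ and
$\theta D$, gives $\sd Z\le30\sqrt\Lambda$.

\medskip\noindent\textbf{4. Conclusion.}
We have $|\E Z|=|m(\nu P_k)|\le|m|+h$. Since $(\xi,\xi+D)$ is a coupling of
$\rho$ and $\nu P_k$,
\[
w-h\le W(\nu P_k,\rho)\le\|D\|_2\le33\sqrt\Lambda+|m|+h .
\]
By \eqref{loss},
$33\sqrt\Lambda\le\frac12(w+\varepsilon)+33^2(h+\varepsilon)$. Therefore
$w\le C(h+|m|+\varepsilon)$, which proves part (b). \qed

\section*{References}
\begingroup
\frenchspacing\parindent=0pt\parskip=4pt

L. Ambrosio, N. Gigli, and G. Savar\'e (2008), Gradient flows in metric
spaces and in the space of probability measures, 2nd ed. Birkh\"auser,
Basel.

L. Ambrosio, G. Savar\'e, and L. Zambotti (2009), Existence and stability
for Fokker--Planck equations with log-concave reference measure. Prob.
Theory Rel. Fields {\bf 145}, 517--564.

D. Bakry, I. Gentil, and M. Ledoux (2014), Analysis and geometry of Markov
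diffusion operators. Springer, Cham.

K. Balasubramanian and S. Kasiviswanathan (2026), A dimension-free bound on
the Poincar\'e constant of isotropic log-concave measures.
arXiv:2610.07728.

P. Bizeul, B. Klartag, and J. Lehec (2026), Presenting a proof of the
Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.

S.G. Bobkov (1999), Isoperimetric and analytic inequalities for log-concave
probability measures. Ann. Prob. {\bf 27}, 1903--1921.

S.G. Bobkov (2003), Spectral gap and concentration for some spherically
symmetric probability measures. Lecture Notes in Math. {\bf 1807}, 37--43.

Y. Chen, S. Chewi, A. Salim, and A. Wibisono (2022), Improved analysis for
a proximal algorithm for sampling. Proc. 35th Conference on Learning
Theory.

D. C.-Erausquin: see Cordero-Erausquin below.

D. Cordero-Erausquin (2017), Transport inequalities for log-concave
measures, quantitative forms, and applications. Canad. J. Math. {\bf 69},
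481--501.

D. Cordero-Erausquin, M. Fradelizi, and B. Maurey (2004), The (B)
conjecture for the Gaussian measure of dilates of symmetric convex sets and
related problems. J. Funct. Anal. {\bf 214}, 410--427.

R. Eldan (2013), Thin shell implies spectral gap up to polylog via a
stochastic localization scheme. Geom. Funct. Anal. {\bf 23}, 532--569.

B. Helffer and J. Sj\"ostrand (1994), On the correlation for Kac-like
models in the convex case. J. Stat. Phys. {\bf 74}, 349--409.

B. Klartag (2023), Logarithmic bounds for isoperimetry and slices of convex
sets. Ars Inveniendi Analytica, Paper No. 4.

Y. Kook and S.S. Vempala (2025), Faster logconcave sampling from a cold
start in high dimension. arXiv:2505.01937.

Y. Kook and S.S. Vempala (2026), Thin-shell stability of Gaussian cooling:
logconcave sampling with sesteric complexity from a cold start.
arXiv:2609.15884.

Y.T. Lee and S.S. Vempala (2024), Eldan's stochastic localization and the
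KLS conjecture: isoperimetry, concentration and mixing. Ann. Math.
{\bf 199}, 1043--1092.

OpenAI (2026), A dimension-free logarithmic Sobolev inequality for
subgaussian log-concave measures. Preprint, github.com/openai/math.

F. Otto and C. Villani (2000), Generalization of an inequality by Talagrand
and links with the logarithmic Sobolev inequality. J. Funct. Anal.
{\bf 173}, 361--400.

G.O. Roberts and J.S. Rosenthal (2016), Hitting time and convergence rate
bounds for symmetric Langevin diffusions. arXiv preprint, November 2016.

J. Salez (2025), Cutoff for non-negatively curved diffusions.
arXiv:2501.01304.

M. Talagrand (1996), Transportation cost for Gaussian and other product
measures. Geom. Funct. Anal. {\bf 6}, 587--600.

F.-Y. Wang (1997), Logarithmic Sobolev inequalities on noncompact
Riemannian manifolds. Prob. Theory Rel. Fields {\bf 109}, 417--424.

\endgroup
\end{document}
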